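# Confidence Sets for Poisson Sensing without Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The no-regret guarantee of Mutný and Krause (2021) for sensing a Poisson point process rests on an anytime confidence ellipsoid for weighted least squares. They obtain it by pseudo-maximization, which averages exponential super-martingales and then compares the average with the maximum. We show that no averaging is needed: the maximum, divided by the determinant of the design matrix, is itself a super-martingale. The proof lets the events arrive one at a time, and reduces to two uses of Cauchy–Schwarz and the inequality $1+q\le e^q$. We recover the confidence theorem with its stated constants, and the regret bound for both feedback models. The argument also removes the bias term due to the positivity constraint and gives a radius that does not involve the dimension.

## 1. Introduction

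A sensor that moves between regions of a Poisson process has to learn the intensity while it collects events. Mutný and Krause (2021), henceforth MK, show that an optimistic algorithm, CAPTURE-UCB, does so with regret $\tilde{\mathcal O}(\sqrt T)$. The difficulty lies in their Theorem 1, a confidence ellipsoid valid at all times. Their regret bound, Theorem 2, follows from it by standard bandit arguments. We give a simpler proof of the former and include the deduction of the latter.

To picture the argument, think of a camera that counts animals during one sensing period, and update the least-squares fit continuously while it runs. The optimal value drifts while nothing is seen, and jumps at each sighting. We show that the expected jump is paid for by the drift together with the growth of the information gain. The only concentration tool we need is the inequality of Ville (1939): a nonnegative super-martingale with $Z_0=1$ satisfies $P(\exists t: Z_t\ge 1/\delta)\le\delta$.

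## 2. Background

Events in a compact domain follow a Poisson process with intensity $\lambda=\langle\phi(\cdot),\theta\rangle\ge l>0$, where the bounded feature map $\phi$ is known and $\theta\in\mathbb R^m$ is not. Sensing a region $A$ for the fixed duration $\Delta$ yields a Poisson count with mean
$$\mu(A)=\langle\varphi_A,\theta\rangle,\qquad \varphi_A=\Delta\int_A\phi(x)\,dx .$$
Counts in disjoint regions or periods are independent.

### 2.1. Sensing Problem

**Actions and feedback** In round $t$ the learner senses a region $A_t$ from a finite family $\mathcal A$, at a known cost $w_t(A_t)\in(0,\infty)$. With *histogram* feedback it sees the count in $A_t$. With *count-record* feedback, each action is a union of bins of a fixed finite partition, and it sees the count in each bin of $A_t$. We call the sets whose counts are reported *cells*. All cells have positive volume.

**Count-Regret** If $A_t^*$ maximizes $\mu(A)/w_t(A)$, the regret is
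$$R_T=\sum_{t=1}^T\Big(w_t(A_t)\frac{\mu(A_t^*)}{w_t(A_t^*)}-\mu(A_t)\Big).$$

**Challenges** Poisson noise is not sub-Gaussian, so the usual exponential super-martingales exist only for a restricted set of parameters. MK construct them on the unit ball and then follow Faury et al. (2020). That argument mixes against a truncated Gaussian, recentres the integral at a constrained maximizer, introduces a second truncated Gaussian, and estimates the ratio of the two normalizing constants. The positivity constraint is treated separately, through dual variables.

### 2.2. Contributions

**1)** We replace the construction of the individual super-martingales, and all of the mixing steps, by one scalar drift computation (Lemma 1). It needs no prior, covering or integral over $\mathbb R^m$. **2)** We deduce MK's confidence theorem for all $m$, $\gamma$ and $\delta$, without dual variables and for any closed convex constraint. **3)** The same proof gives a squared radius that is free of $m$ and linear in the information gain. MK left the removal of $m$ open. **4)** We derive the regret bound for both feedback models in one argument.

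## 3. Modeling and Algorithmic Protocol

**Observations** List the observed cells one after another, with features $\varphi_i$, counts $n_i$ and regression weights $\sigma_i^2$. We work under MK's conditions.

**Assumption 1** (Poisson counts)**.** *For a filtration $(\mathcal F_i)$, both $\varphi_i$ and $\sigma_i^2$ are $\mathcal F_{i-1}$-measurable, and $\|\varphi_i\|_2\le U$. The count $n_i$ is $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, Poisson with mean $\mu_i=\langle\varphi_i,\theta\rangle>0$.*

**Assumption 2** (Scaled variances)**.** *We have $\sigma_i^2\ge k^*(\mu_i)\mu_i$, where $k^*(\mu)$ is the least $k\ge1$ with $e^{c/k}-1\le (c^2+2c)/(2k)$ for $c=U/\mu$.*

The function
$$\psi(s)=\frac{2(e^s-1-s)}{s^2}=2\int_0^1(1-z)e^{sz}\,dz$$
is increasing on $\mathbb R$, with $\psi(0)=1$. The condition on $k$ reads $\psi(c/k)\le k$, so Assumption 2 is equivalent to
$$\mu_i\,\psi(U/\sigma_i^2)\le\sigma_i^2. \tag{1}$$

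**Estimator** Let $\mathcal C$ be a closed convex set containing $\theta$, such as either of MK's positivity constraints. The estimate $\hat\theta_t$ minimizes
$$J_t(y)=\sum_{i\le t}\frac{(n_i-\langle\varphi_i,y\rangle)^2}{\sigma_i^2}+\gamma\|y\|_2^2$$
over $\mathcal C$. Here $\gamma>0$ is normalized as in MK's optimality condition (6), to which their theorem refers. Write
$$S_t=\sum_{i\le t}\frac{(n_i-\mu_i)\varphi_i}{\sigma_i^2},\qquad \mathbf Q_t=\sum_{i\le t}\frac{\varphi_i\varphi_i^\top}{\sigma_i^2},\qquad \mathbf V_t=\mathbf Q_t+\gamma\mathbf I,$$
$$\ell_t(x)=\langle x,S_t\rangle-\tfrac12x^\top\mathbf Q_tx,\qquad G_t(\eta)=\log\det(\mathbf I+\mathbf Q_t/\eta).$$
The *information gain* is $G_t=G_t(\gamma)$, which MK denote by $\gamma_t$.

**Algorithm Protocol** When we discuss the algorithm, the subscript $t$ refers to all data from the first $t$ rounds. Given adapted radii $\beta_t$, let $\mathrm{ucb}_t(A)$ be the maximum of $\langle\varphi_A,y\rangle$ subject to $\|y-\hat\theta_t\|_{\mathbf V_t}^2\le\beta_t$ and to any known constraints on $\theta$. CAPTURE-UCB senses a maximizer $A_t$ of $\mathrm{ucb}_{t-1}(A)/w_t(A)$. It gives each cell $B$ of $A_t$ the weight
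$$\sigma_t^2(B)=\mathrm{ucb}_{t-1}(B)\,k^*(\mathrm{ucb}_{t-1}(B)).$$

**Organization** Section 4 presents the confidence sets and Section 5 the regret bound. Their proofs are in Appendices A and B.

## 4. Confidence Sets

### 4.1. The Maximum as a Super-martingale

The basic case of the following lemma has $r=1$, $x_0=0$, $\eta=\gamma$ and $K$ the unit ball. The other parameters cost nothing in the proof and will take care of the bias.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix $\eta>0$, $r\ge1$, a compact convex set $K\subset\mathbb R^m$ and $x_0\in K$. Suppose that $\langle x,\varphi_i\rangle\le rU$ for all $x\in K$ and all $i$. Then*
$$Z_t=\exp\Big(\frac1r\Big[\max_{x\in K}\Big\{\ell_t(x)-\frac\eta2\|x-x_0\|_2^2\Big\}-G_t(\eta)\Big]\Big)$$
*is a super-martingale with $Z_0=1$. Hence, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\ell_t(x)\le\frac\eta2\|x-x_0\|_2^2+G_t(\eta)+r\log\frac1\delta\qquad\text{for all }t\ge0,\ x\in K. \tag{2}$$

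A maximum of super-martingales can grow in expectation, because the maximizer moves after the data are seen. Here strong concavity charges a quadratic price for moving, and the determinant absorbs the remaining gain.

Self-normalized concentration follows at once. For $S_t\neq0$, the point $x=\sqrt\gamma\,\mathbf V_t^{-1}S_t/\|S_t\|_{\mathbf V_t^{-1}}$ has $\|x\|_{\mathbf V_t}^2=\gamma$, so it lies in the unit ball. Substituting it into the basic case of (2) gives, with probability at least $1-\delta$,
$$\|S_t\|_{\mathbf V_t^{-1}}\le\frac{\sqrt\gamma}2+\frac{G_t+\log(1/\delta)}{\sqrt\gamma}\qquad\text{for all }t. \tag{3}$$
This replaces the whole pseudo-maximization argument, which yields (3) with $2\log(2^m/\delta)$ in place of $\log(1/\delta)$.

### 4.2. Confidence Ellipsoids

With $L=\log(4/\delta)$, define
$$\zeta_t=\frac1\gamma\Big(\frac\gamma2+G_t+2\log\frac{2^m}\delta\Big)^2,\qquad \zeta_t'=2\Big(1+\frac{2L}\gamma\Big)(G_t+L).$$
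The first is exactly MK's $\zeta_t(\delta)$.

**Theorem 1.** *Let $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\|\hat\theta_t-\theta\|_{\mathbf V_t}^2\le\gamma\|\theta\|_2^2+\zeta_t\qquad\text{for all }t\ge0. \tag{4}$$
*The same statement holds with $\zeta_t'$ in place of $\zeta_t$, and $\zeta'_t\le\zeta_t$ when $m\ge2$.*

MK's Theorem 1 is (4) with a further nonnegative term $\|\xi^\top\mathbf\Lambda\|^2_{\mathbf V_t^{-1}}$ on the right, where $\mathbf\Lambda$ is the constraint matrix and $\xi$ its dual variable. It therefore follows.

Combining (3) with the triangle inequality would leave a cross term between bias and noise, which MK's statement does not contain. To reach that statement exactly, we centre Lemma 1 at $-\theta$. This is allowed because the hypothesis on $K$ is one-sided and $\langle-\theta,\varphi_i\rangle<0$.

## 5. Regret Analysis

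Let $N$ be the largest number of cells in an action, so that $N=1$ for histogram feedback. Let $\bar U=\max_{A\in\mathcal A}\|\varphi_A\|_2$. Let $\rho$ be the largest weight used up to round $T$, which is MK's $\rho_H$ or $\rho_C$ according to the feedback.

**Theorem 2.** *Run CAPTURE-UCB with $\beta_t\ge\gamma\|\theta\|_2^2+\zeta_t$ for all $t$, or with $\beta_t\ge\gamma\|\theta\|_2^2+\zeta'_t$ for all $t$. Put $\bar\beta_T=\max_{t\le T}\beta_t$. Under either feedback model, with probability at least $1-\delta$, for all $T\geq1$,*
$$R_T\le2\sqrt{\bar\beta_T}\,\Big(\sqrt{N\rho\,TG_T}+\frac{\bar U}{\sqrt\gamma}\,G_T\Big). \tag{5}$$
*For MK's radii, $\bar\beta_T\le2\beta_T$ on the same event.*

On this event the weights are at least $\min_B\mu(B)>0$. Hence $G_T=\mathcal O(m\log T)$, and the second term of (5) is of lower order. As the duration and the partition are fixed, we obtain
$$R_T=\mathcal O\big(\sqrt{\rho\,T\Delta\,\beta_TG_T}\big),$$
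which is MK's Theorem 2. The constant includes the factor $\sqrt N$, which their notation does not display. We do not need the best action to be time invariant.

With the radius based on $\zeta_t'$ and any fixed $\gamma$, the leading term is of order $G_T\sqrt{\rho T}$. It has no explicit dependence on $m$ and requires no tuning to the horizon.

## 6. Related Work

The model, the scaled variances, the algorithm and the two target theorems are due to MK. Our account of their proof is based on their main text.

**Mixtures** Pseudo-maximization is developed by de la Peña et al. (2009) and applied to linear bandits by Abbasi-Yadkori et al. (2011). Faury et al. (2020) give the truncated version. Ziemann (2025) and Chugg and Ramdas (2025) replace the evaluation of the integral by a PAC-Bayes inequality for nested ellipsoids, which brings a containment condition. For sub-Gaussian noise, Flynn et al. (2023) obtain radii in which bias and noise add without a cross term.

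**Potentials** Tracking the self-normalized norm step by step goes back to Dani et al. (2008). Metelli et al. (2025) use such a recursion to get dimension-free bounds for bounded noise, and Akhavan et al. (2025) do so by spectral truncation. Martinez-Taboada et al. (2025) allow unbounded noise by appealing to an inequality of Pinelis. Their optimized squared radius multiplies the information gain by $\log(1/\delta)$, whereas $\zeta_t$ adds the two for suitable $\gamma$.

The closest work is Janz (2026). He shows that an explicit Bennett potential of the self-normalized norm, corrected by $G_t/2$, is a super-martingale, and extends this to marked point processes. The idea of verifying a determinant-corrected potential directly thus precedes ours. His proof uses a second-order expansion, an inequality for the Bennett function and convexity along a covariance interpolation. His bound is sharper than (3), but assumes jumps of norm at most one. Our jumps $\varphi_i/\sigma_i^2$ have no uniform bound under Assumptions 1 and 2. Leaving the potential as an unevaluated maximum lets us avoid both the expansion and the boundedness.

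**Online learning** Controlling the movement of a regularized optimizer by strong convexity and charging it to a log-determinant is familiar from Hazan et al. (2007). Rakhlin and Sridharan (2017) and Chen et al. (2026) derive martingale bounds from regret inequalities. The union bound over shells in Appendix A.2 is standard. So are the optimism and elliptical potential steps in Appendix B (Abbasi-Yadkori et al., 2011).

## 7. Future Work and Conclusion

**Future Work** Our proof uses the Poisson law itself, whereas mixtures need only a bound on the moment generating function. We do not know whether Lemma 1 holds under that weaker hypothesis, or whether $G_t$ can be replaced by $G_t/2$ in it.

**Conclusion** For Poisson counts, the maximum that pseudo-maximization approximates can be controlled directly. One drift inequality gives the confidence sets behind CAPTURE-UCB, and with them its regret bound.

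## A. Proofs for the Confidence Sets

We use the following fact twice. If a concave quadratic $g$ with Hessian $-\mathbf H$ is maximized over a convex set at $x$, then every $x'$ in the set has $\langle\nabla g(x),x'-x\rangle\le0$, and so
$$g(x')\le g(x)-\tfrac12\|x'-x\|_{\mathbf H}^2. \tag{6}$$

### A.1. Proof of Lemma 1

Condition on $\mathcal F_{t-1}$ and write $\varphi,\mu,\sigma$ for $\varphi_t,\mu_t,\sigma_t$. Put
$$p(s)=\mu+\mu s+\tfrac12\sigma^2s^2 .$$
By (1) and the monotonicity of $\psi$, we have $\mu e^s\le p(s)$ for all $s\le U/\sigma^2$. Since $\sigma^2\ge\mu$, the quadratic $p$ equals $\frac{\sigma^2}2(s+\mu/\sigma^2)^2$ plus a positive constant. Hence $\sqrt p$ is Lipschitz with constant $\sigma/\sqrt2$.

**Interpolation** Let $\alpha(x)=\langle x,\varphi\rangle/(r\sigma^2)$, which is at most $U/\sigma^2$ on $K$. For $n$ events seen in a fraction $\tau\in[0,1]$ of the period, define
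$$g_{\tau,n}(x)=\frac1r\Big(\ell_{t-1}(x)-\frac\eta2\|x-x_0\|_2^2\Big)+(n-\tau\mu)\alpha(x)-\frac{\tau r\sigma^2}2\alpha(x)^2,$$
$$\mathbf W_\tau=\eta\mathbf I+\mathbf Q_{t-1}+\tau\frac{\varphi\varphi^\top}{\sigma^2},\qquad Z(\tau,n)=\frac{\exp(\max_Kg_{\tau,n})}{\det(\mathbf W_\tau/\eta)^{1/r}}.$$
Then $Z(0,0)=Z_{t-1}$ and $Z(1,n_t)=Z_t$, and $g_{\tau,n}$ has Hessian $-\mathbf W_\tau/r$. Let $x$ and $x'$ maximize $g_{\tau,n}$ and $g_{\tau,n+1}$ over $K$, and set
$$a=\alpha(x),\qquad b=\alpha(x'),\qquad q=\frac{\|x'-x\|^2_{\mathbf W_\tau}}{2r},\qquad v=\frac{\|\varphi\|^2_{\mathbf W_\tau^{-1}}}{r\sigma^2}=\frac1r\,\partial_\tau\log\det\mathbf W_\tau .$$

**Drift** As a function of $\tau$, $\max_K g_{\tau,n}$ is a maximum of affine functions with bounded slopes. It is therefore Lipschitz, and wherever it is differentiable its derivative is the slope of the maximizing function. Since $r\ge1$, for almost every $\tau$,
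$$\partial_\tau\log Z(\tau,n)=-\mu a-\tfrac12r\sigma^2a^2-v\le\mu-p(a)-v. \tag{7}$$

**Jump** We have $g_{\tau,n+1}(x')=g_{\tau,n}(x')+b$, so (6) gives $Z(\tau,n+1)\le e^{b-q}Z(\tau,n)$. Cauchy–Schwarz gives $\frac12\sigma^2(b-a)^2\le qv$. By the two properties of $p$ and Cauchy–Schwarz again,
$$\mu e^b\le p(b)\le\big(\sqrt{p(a)}+\sqrt{qv}\big)^2\le(1+q)\big(p(a)+v\big)\le e^q\big(p(a)+v\big).$$
Thus $\mu Z(\tau,n+1)\le(p(a)+v)Z(\tau,n)$. Together with (7), this yields
$$\partial_\tau Z(\tau,n)+\mu\big(Z(\tau,n+1)-Z(\tau,n)\big)\le0. \tag{8}$$

**Averaging** The Poisson weights $\pi_n(\tau)=e^{-\tau\mu}(\tau\mu)^n/n!$ satisfy $\pi_n'=\mu(\pi_{n-1}-\pi_n)$, with $\pi_{-1}=0$. As $K$ is compact, $Z(\cdot,n)$ and its Lipschitz constant are at most $Ce^{Cn}$ for some $C$. So $f(\tau)=\sum_n\pi_n(\tau)Z(\tau,n)$ is Lipschitz and can be differentiated termwise almost everywhere. Its derivative is the $\pi_n$-weighted sum of the left side of (8). Therefore
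$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=f(1)\le f(0)=Z_{t-1}.$$
Finally, $Z_0=1$ because $x_0\in K$, and Ville's inequality gives (2). ∎

### A.2. Proof of Theorem 1

Expanding the squares gives $J_t(\theta)-J_t(y)=\gamma\|\theta\|_2^2+2\ell_t(y-\theta)-\gamma\|y\|_2^2$. Applying (6) to $-J_t$ on $\mathcal C$, we get
$$\|\hat\theta_t-\theta\|^2_{\mathbf V_t}\le J_t(\theta)-J_t(\hat\theta_t)\le\gamma\|\theta\|_2^2+P_t,\qquad P_t=\max_{y\in\mathbb R^m}\big\{2\ell_t(y-\theta)-\gamma\|y\|_2^2\big\}.$$
It remains to bound $P_t$.

Let $h=1+2L/\gamma$. For each integer $j\ge1$, apply (2) with failure probability $2^{-j}\delta$ and
$$K=\{y-\theta:\|y\|_2\le jh\},\qquad x_0=-\theta,\qquad \eta=\gamma/h,\qquad r=jh.$$
The hypothesis holds since $\langle y-\theta,\varphi_i\rangle\le jhU-\mu_i$. With probability at least $1-\delta$, all of these bounds hold together.

Given $y$, choose $j$ with $(j-1)h\le\|y\|_2\le jh$. Bernoulli's inequality $1+hs\le(1+s)^h$ gives $G_t(\gamma/h)\le hG_t$. Also $(\gamma-\eta)/2=L/h$. Hence
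$$\begin{aligned}\ell_t(y-\theta)-\frac\gamma2\|y\|_2^2&\le h\Big[G_t+j\log\frac{2^j}\delta-(j-1)^2L\Big]\\&=h\Big[G_t+L-(j-1)(j-2)\log\frac1\delta-(j-2)^2\log2\Big]\le h(G_t+L).\end{aligned}$$
Thus $P_t\le\zeta_t'$ for all $t$, in every dimension. For $m\ge2$, the AM–GM inequality finishes the proof:
$$\zeta_t'=\frac4\gamma\Big(\frac\gamma2+L\Big)(G_t+L)\le\frac1\gamma\Big(\frac\gamma2+G_t+2L\Big)^2\le\zeta_t .$$

For $m=1$ we check $P_t\le\zeta_t$ directly. After a change of sign, $\theta>0$ and all $\varphi_i>0$. The maximum defining $P_t$ is then attained at $y=\mathbf V_t^{-1}\sum_{i\le t} n_i\varphi_i/\sigma_i^2\ge0$. Apply (3), and also (2) with $K=[-\theta,0]$, $x_0=-\theta$, $\eta=\gamma$, $r=1$, each with failure probability $\delta/2$.

- If $y\le\theta$, then (2) and AM–GM give $P_t\le2(G_t+\log(2/\delta))\le\zeta_t$.
- If $y>\theta$, then (3) gives $P_t\le2\ell_t(y-\theta)-\gamma(y-\theta)^2\le\|S_t\|^2_{\mathbf V_t^{-1}}\le\zeta_t$. ∎

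## B. Proof of Theorem 2

**Validity of the weights** The cells of one round have conditionally independent counts, and their weights are fixed beforehand. So Assumption 1 holds when they are listed one after another. If $\mathrm{ucb}_{t-1}(B)\ge\mu(B)$, then $\sigma_t^2(B)$ satisfies (1), because the left side of (1) increases with the mean.

To avoid circularity, consider an auxiliary run on the same Poisson process. In it, any weight that is undefined or violates (1) is replaced by $k^*(\mu(B))\mu(B)$, and any undefined action by a fixed one. Theorem 1 applies to this run. On its event, of probability at least $1-\delta$, every confidence set contains $\theta$. No replacement is then ever made, and the two runs coincide. We work on this event.

**Optimism** Let $z_t=\|\varphi_{A_t}\|^2_{\mathbf V_{t-1}^{-1}}\le\bar U^2/\gamma$. The choice of $A_t$ gives $\mu(A_t^*)/w_t(A_t^*)\le\mathrm{ucb}_{t-1}(A_t)/w_t(A_t)$. The regret of round $t$ is therefore at most
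$$\mathrm{ucb}_{t-1}(A_t)-\mu(A_t)\le2\sqrt{\beta_{t-1}z_t}.$$

**Summation** Put $\nu=N\rho$. The vector $\varphi_{A_t}$ is the sum of $\varphi_B$ over the cells of $A_t$, whose weights sum to at most $\nu$. By Cauchy–Schwarz,
$$\frac{\varphi_{A_t}\varphi_{A_t}^\top}\nu\preceq\sum_B\frac{\varphi_B\varphi_B^\top}{\sigma_t^2(B)}=\mathbf V_t-\mathbf V_{t-1}.$$
Hence $s_t=z_t/(\nu+z_t)$ satisfies $s_t\le\log(1+z_t/\nu)\le G_t-G_{t-1}$, and so $\sum_{t\le T}s_t\le G_T$. Since $(1-s_t)z_t=\nu s_t$,
$$\sqrt{z_t}=(1-s_t)\sqrt{z_t}+s_t\sqrt{z_t}\le\sqrt{\nu s_t}+s_t\bar U/\sqrt\gamma .$$
Summing over $t$ and using $\sum_{t\le T}\sqrt{s_t}\le\sqrt{TG_T}$ proves (5).

**MK's radii** These are $\beta_t=\gamma\|\theta\|_2^2+\zeta_t+d_t$, where $d_t=\|\xi^\top\mathbf\Lambda\|^2_{\mathbf V_t^{-1}}$. Let $\tilde\theta_t$ be the unconstrained minimizer of $J_t$. The stationarity condition that defines $\xi$ says $\mathbf\Lambda^\top\xi=\pm\mathbf V_t(\hat\theta_t-\tilde\theta_t)$. Therefore
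$$d_t=\|\hat\theta_t-\tilde\theta_t\|^2_{\mathbf V_t}=J_t(\hat\theta_t)-J_t(\tilde\theta_t)\le J_t(\theta)-J_t(\tilde\theta_t)=\gamma\|\theta\|_2^2+P_t .$$
On the event constructed in Appendix A.2 we have $P_t\le\zeta_t$, and $\zeta_t$ is nondecreasing. Thus $\bar\beta_T\le2(\gamma\|\theta\|_2^2+\zeta_T)\le2\beta_T$. ∎
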